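\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator*{\ave}{ave}

\title{Sharp Rates for Online Varying Coefficient Expectile Regression When the Index Is Time of Day}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard optimality theory for functional stochastic gradient descent (FSGD) assumes that the design points arrive in random order. In varying coefficient models the index is often the time of day, so the stream sweeps the domain once a day. We determine the cost of this order for expectile regression with $n$ observations collected over $D$ days on a sufficiently fine regular grid, with i.i.d.\ covariates and normal errors. For the exponential kernel, the best worst-case squared error over the RKHS unit ball, among all deterministic stable step-sizes and averaging weights, is of order $n^{-2/3}+D^{-2}$ at every expectile level. For periodic kernels with eigenvalue decay $j^{-\nu}$ and unimodal step-sizes, the order is $n^{-\nu/(\nu+1)}+D^{-\nu/(\nu-1)}$, provided that $1<\nu\le2$ or the loss is squared error. In these cases FSGD can be tuned to the minimax rate if and only if $D\gtrsim n^{(\nu-1)/(\nu+1)}$. For the exponential kernel, intervals of length $o(1/D)$ around the FSGD estimate cannot have uniformly valid $95\%$ coverage. Finally, an estimator built from the predictions of the same recursion attains the minimax rate in probability under every fixed arrival order. After undersmoothing, its confidence intervals are asymptotically valid at all but a vanishing fraction of the grid points.
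\end{abstract}

\section{Introduction}

Expectile regression (ER; Newey and Powell, 1987) describes a conditional distribution through the loss $\Psi_\tau(u)=|\tau-\mathbb{I}(u<0)|u^2$, where $\tau\in(0,1)$. The level $\tau=1/2$ gives least squares. In the varying coefficient ER model,
\begin{equation}\label{model}
Y_t=Z_t^\top\beta^*(X_t)+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
the error has conditional $\tau$-expectile zero, and the effects of the covariates $Z_t\in\mathbb{R}^{p+1}$ are unknown functions of an index $X_t\in[0,1]$.

For streaming data, a standard way to fit such functions is one pass of functional stochastic gradient descent (FSGD) in a reproducing kernel Hilbert space (RKHS), followed by averaging. Suppose that the kernel eigenvalues decay as $j^{-\nu}$ and the truth lies in the RKHS. Dieuleveut and Bach (2016) showed that, for least squares, this method attains the minimax squared $L_2$ error $n^{-\nu/(\nu+1)}$. Liu et al.\ (2023) developed bootstrap inference for it, and Bai et al.\ (2025) treated general losses with truncated kernels. Dong et al.\ (2026) proposed averaged FSGD and a multiplier bootstrap for model \eqref{model}. All of these analyses take the observations to be i.i.d.

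The application in Dong et al.\ (2026) has a different structure. Its index is the time of day, and ten days of cryptocurrency records are processed chronologically. The $47{,}421$ training observations therefore cross the domain only ten times. This is unavoidable when a daily profile is updated in real time, and it would remain so even if covariates and errors were independent over time. Those authors list temporal dependence as an open problem. We study the dependence created by the index itself, and ask how many days FSGD needs to be as accurate as a batch method.

It has long been known that a cyclic order can slow an iterative method. Examples include the Kaczmarz method (Hamaker and Solmon, 1978), coordinate descent (Sun and Ye, 2021), incremental gradient methods (Safran and Shamir, 2020; Kim et al., 2025) and continual learning (Evron et al., 2022). The closest work is Eichner et al.\ (2019), who also consider daily cycles. For each number $D$ of cycles, they construct a smooth convex problem on which every first-order method has excess risk at least of order $D^{-2}$. They recover the rate $n^{-1/2}$ by averaging the iterates separately for each time of day. For Markov data, Smale and Zhou (2009) gave upper bounds for online kernel learning, and Bresler et al.\ (2020) gave worst-case bounds for linear regression in terms of the mixing time. These results do not identify the rate of FSGD for a given kernel. To our knowledge, matching nonparametric bounds in $n$ and $D$ were not available.

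Our contributions are as follows. Throughout, the covariates and errors are i.i.d., the truth ranges over the unit ball of the RKHS, the step-sizes and weights are deterministic, and the step-sizes obey the usual stability bound.
\begin{itemize}
\item \textbf{The exact rate for the exponential kernel.} For the kernel used by Dong et al.\ (2026), no step-size schedule and no averaging rule has risk of smaller order than $D^{-2}$ on a fine grid. With normal errors the optimal risk is of order $n^{-2/3}+D^{-2}$, for every $\tau$.

\item \textbf{A phase transition for general eigenvalue decay.} For periodic kernels and unimodal schedules, we prove the lower bound $D^{-\nu/(\nu-1)}$ on fine grids, for all $\nu>1$ and all $\tau$. With normal errors the optimal risk is of order $n^{-\nu/(\nu+1)}+D^{-\nu/(\nu-1)}$ whenever $\tau=1/2$ or $\nu\le2$. The lower bound argument also covers an index that follows a random walk.

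\item \textbf{Failure and recovery of inference.} For the exponential kernel, intervals of length $o(1/D)$ around the FSGD estimate have average coverage at most $4/5$ for some truth. A one-step correction of the FSGD predictions attains the minimax rate in probability for every $\nu>1$, every $\tau$ and every fixed ordering of the grid design. It also gives intervals that are valid at all but a vanishing fraction of the grid points.
\end{itemize}

Section \ref{sec2} gives the results on estimation, Section \ref{sec3} treats inference, and Section \ref{sec4} discusses what remains open. The proofs are in the Appendix.

\section{Online Estimation via FSGD on Time-Ordered Streams}\label{sec2}

We fix $\tau\in(0,1)$ and put $\underline\tau=\min\{\tau,1-\tau\}$ and $\delta=|2\tau-1|$. Let $\psi'(u)=2|\tau-\mathbb{I}(u<0)|$, so that $\psi(u)=u\psi'(u)$ is the derivative of $\Psi_\tau$. We write $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ may change from line to line. They depend only on $\tau$, $p$, the kernel and the law of $(Z,\varepsilon)$, as do the constants implicit in $\asymp$ and $\gtrsim$.

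\subsection{Preliminaries}

Let $\HH$ be the RKHS of a kernel $K$ on $[0,1]$, let $\kappa^2=\sup_xK(x,x)$, and let $\|\cdot\|$ be the norm of the product space $\HH^{p+1}$. We consider two classes of kernels.

\begin{assumption}\label{Aexp}
$K$ is Lipschitz on $[0,1]^2$, and $\HH$ is the Sobolev space $H^1[0,1]$ with an equivalent norm. In this case we put $\nu=2$.
\end{assumption}

\begin{assumption}\label{Aper}
$K(x,y)=\sum_{j\in\mathbb{Z}}\mu_je^{2\pi\mathrm{i}j(x-y)}$, where $\mu_j=\mu_{-j}\asymp(1+|j|)^{-\nu}$ for some $\nu>1$.
\end{assumption}

The next assumption is in force throughout.

\begin{assumption}\label{Adata}
The pairs $(Z_t,\varepsilon_t)$ are i.i.d.\ and independent of the design. The coordinate $Z_{t,0}$ equals one, $|Z|\le C_Z$, and $\E(ZZ^\top)\succeq c_ZI$ with $c_Z>0$. The error satisfies $\E\{\psi(\varepsilon)\mid Z\}=0$ and $\E\varepsilon^4<\infty$, and its conditional density given $Z$ is uniformly bounded.
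\end{assumption}

\begin{remark}
Assumption \ref{Aexp} covers the exponential kernel with any fixed bandwidth. Assumption \ref{Aper} covers periodic spline and periodic Mat\'ern kernels, which are natural for a daily profile. Under Assumption \ref{Adata}, the only departure from i.i.d.\ sampling is in the index. By \emph{normal errors} we mean that $\varepsilon$ is normal, independent of $Z$, and shifted to have $\tau$-expectile zero.
\end{remark}

Let $\mathcal{X}_m=\{1/m,2/m,\dots,1\}$. We write $\ave_x$ for the average over this grid, and $\|f\|_m^2=\ave_x|f(x)|^2$. The \emph{$D$-day sweep} is the design with $n=Dm$ and
\[
X_{(d-1)m+i}=i/m,\qquad 1\le d\le D,\quad 1\le i\le m.
\]
A \emph{balanced design} is any deterministic rearrangement of this sequence.

\subsection{Online FSGD Estimators}

Write $K_t=K(X_t,\cdot)$. The FSGD recursion and its weighted average are
\begin{equation}\label{fsgd}
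\widehat\beta_0=0,\qquad
\widehat\beta_t=\widehat\beta_{t-1}+\gamma_t\,\psi\{Y_t-Z_t^\top\widehat\beta_{t-1}(X_t)\}Z_tK_t,\qquad
\overline\beta_w=\sum_{t=1}^{n+1}w_t\widehat\beta_{t-1}.
\end{equation}
The weights are nonnegative and sum to one. They include the last iterate, tail averages and the Polyak--Ruppert average $n^{-1}\sum_{t=1}^n\widehat\beta_t$. Step-sizes and weights are deterministic, and may depend on $n$, $D$, the kernel and the law of $(Z,\varepsilon)$.

A schedule is \emph{stable} if $0\le\gamma_t\le1/(2C_Z^2\kappa^2)$ for all $t$. It is \emph{unimodal} if it is nondecreasing up to some time and nonincreasing afterwards. Constant, polynomially decaying and warm-up-then-decay schedules are unimodal. We measure accuracy by
\[
\RR(\gamma,w)=\sup_{\|\beta^*\|\le1}\E\|\overline\beta_w-\beta^*\|_m^2 .
\]

\subsection{Non-asymptotic Lower and Upper Bounds}

\begin{theorem}[Exact rate for exponential-type kernels]\label{T1}
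Under Assumption \ref{Aexp}, the following statements hold for the $D$-day sweep.
\begin{enumerate}
\item[(1)] \textbf{Lower bound.} If $m\ge CD$, then $\RR(\gamma,w)\ge cD^{-2}$ for every stable schedule and all weights.
\item[(2)] \textbf{Upper bound.} If $n\ge C$, the Polyak--Ruppert average with constant step-size $\gamma=\min\{n^{2/3},D^2\}/n$ satisfies $\RR(\gamma,w)\le C(n^{-2/3}+D^{-2})$.
\item[(3)] \textbf{Optimal risk.} If the errors are normal, $n\ge C$ and $m\ge n^{1/3}$, then
\[
\inf_{\gamma\text{ stable}}\ \inf_w\ \RR(\gamma,w)\asymp n^{-2/3}+D^{-2}.
\]
\end{enumerate}
\end{theorem}

For the next result, fix a nonzero $C^\infty$ function $W\ge0$ supported in $[1/4,3/4]$. We call $w_t\propto W(t/n)$ the \emph{tapered weights}.

\begin{theorem}[Phase transition for polynomial eigenvalue decay]\label{T2}
Under Assumption \ref{Aper}, the following statements hold for the $D$-day sweep.
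\begin{enumerate}
\item[(1)] \textbf{Lower bound.} If $m\ge CD^{1/(\nu-1)}$, then $\RR(\gamma,w)\ge cD^{-\nu/(\nu-1)}$ for every stable unimodal schedule and all weights.
\item[(2)] \textbf{Upper bound.} Let $n\ge C$ and take the constant step-size given by
\[
n\gamma=\min\{n^{\nu/(\nu+1)},\,D^{\nu/(\nu-1)},\,(n/\delta)^{2/3}\},
\]
where the last entry is omitted if $\delta=0$. With the tapered weights,
\[
\RR(\gamma,w)\le C\{n^{-\nu/(\nu+1)}+D^{-\nu/(\nu-1)}+(\delta/n)^{2/3}\}.
\]
If $\nu\ge2$, the Polyak--Ruppert average satisfies the same bound.
\item[(3)] \textbf{Optimal risk.} Let the errors be normal, $n\ge C$ and $m\ge n^{1/(\nu+1)}$. If $\tau=1/2$, or $\nu\le2$, or $D^{\nu/(\nu-1)}\le n^{2/3}$, then
\[
\inf_{\gamma\text{ stable, unimodal}}\ \inf_w\ \RR(\gamma,w)\asymp n^{-\nu/(\nu+1)}+D^{-\nu/(\nu-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The number of days required]
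The batch minimax rate $n^{-\nu/(\nu+1)}$ does not depend on the order of the data. In the setting of parts (3), with $\tau=1/2$ or $\nu\le2$, FSGD attains it if and only if
\[
D\gtrsim n^{(\nu-1)/(\nu+1)},\qquad\text{equivalently}\qquad D\gtrsim m^{(\nu-1)/2}.
\]
For the exponential kernel, sampling more than $D^2$ points a day does not improve the order of the risk. If $D$ is fixed, the worst-case risk stays bounded away from zero as $n\to\infty$.
\end{remark}

\begin{remark}[Comparison with worst-case optimization bounds]
The $D^{-2}$ bound of Eichner et al.\ (2019) applies to all first-order methods, on an instance built for the purpose. Our lower bounds concern FSGD, and they hold for every kernel in the two classes and for a correctly specified model. For $\nu>2$, Theorem \ref{T2}(1) gives a polynomially larger bound than $D^{-2}$. For $\nu<2$, Theorem \ref{T2}(2) shows that the dependence on $D$ is polynomially better than $D^{-2}$.
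\end{remark}

\begin{remark}[Limits of implicit regularization]
The following heuristic explains the exponents. Under i.i.d.\ sampling, frequency $j$ is learned once $n\gamma j^{-\nu}\gtrsim1$, so the cumulative step-size controls the resolution. Along a sweep, frequency $j$ looks constant for about $m/j$ consecutive steps. If $\gamma$ exceeds $j/m$, the recursion follows it by moving the low frequencies of the iterate up and down. The predictions are then accurate, and little residual is left from which to learn the function. The effective step-size is thus $\min\{\gamma,j/m\}$, and frequency $j$ is learned only if $Dj^{1-\nu}\gtrsim1$. Lemma \ref{Lid} is the exact form of this argument.
\end{remark}

The obstruction is not specific to periodic designs. In the next theorem, $\theta_j$ plays the role of the decorrelation time of frequency $j$.

\begin{theorem}[Lower bound for a random-walk index]\label{T3}
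Under Assumption \ref{Aper}, let $X_t=X_{t-1}+\xi_t$ modulo one be a random walk on $\mathcal{X}_m$ with i.i.d.\ increments. Put $\chi_l=\E e^{2\pi\mathrm{i}l\xi_1}$, and suppose that $\theta_l=\chi_l/(1-\chi_l)$ lies in $[0,n]$ for $0<l<m$. If $0<j<m/2$ and $nj^{-\nu}\le c\,\theta_j$, then $\RR(\gamma,w)\ge cj^{-\nu}$ for every stable unimodal schedule and all weights.
\end{theorem}

\begin{remark}[Two examples]
Let $D\ge1$ now stand for the order of the number of relaxation times in the stream, and let $m$ be large enough in terms of $D$. Suppose that the index is redrawn uniformly with probability $D/n\le1/2$ and otherwise stays put. Then $\theta_j\asymp n/D$, and the lower bound is $cD^{-1}$. For the lazy nearest-neighbour walk with $n=Dm^2$, we have $\theta_j=\cot^2(\pi j/m)$, and the lower bound is $cD^{-\nu/(\nu-2)}$ when $\nu>2$.
\end{remark}

\section{Online Statistical Inference on Time-Ordered Streams}\label{sec3}

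\subsection{Intervals Around the FSGD Estimator}

The error in Theorem \ref{T1}(1) is spread over a fixed fraction of the domain. It therefore affects pointwise confidence intervals, however their width is calibrated. The subscript $0$ below denotes the intercept function.

\begin{theorem}[Failure of coverage]\label{T4}
Under Assumption \ref{Aexp}, consider the $D$-day sweep with $m\ge CD$. For every stable schedule and all weights, there is $\beta^*$ with $\|\beta^*\|\le1$ such that
\[
\ave_x\PP\{|\overline\beta_{w,0}(x)-\beta_0^*(x)|\le c/D\}\le4/5 .
\]
The same conclusion holds, with $\int_0^1dx$ in place of $\ave_x$, for every deterministic design in $[0,1]$ that consists of $D$ nondecreasing runs. Ties and unequal spacings are allowed.
\end{theorem}

\begin{remark}
Intervals that contain $\overline\beta_{w,0}(x)$ and have length at most $c/D$ therefore have average coverage at most $80\%$ for this $\beta^*$. The second statement covers the arrival pattern in the application of Dong et al.\ (2026), where many assets share each time slot. It is a worst-case statement with an unspecified constant, and it does not assess their fitted curves.
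\end{remark}

\subsection{An Estimator That Is Valid in Every Order}

The predictions $\widehat\beta_{t-1}(X_t)$ remain accurate when the functions $\widehat\beta_{t-1}$ do not. We therefore use each iterate only at the point where it makes a prediction, as in the pluralistic averaging of Eichner et al.\ (2019). To pass from the rate $n^{-1/2}$ to the minimax rate, we add a one-step correction (Bickel, 1975; Bach and Moulines, 2013) and smooth the result.

Fix an integer $1\le M\le m$. Under Assumption \ref{Aexp}, split the grid into $M$ consecutive bins whose sizes differ by at most one, and take the functions that are constant on each bin. Under Assumption \ref{Aper}, take the trigonometric polynomials of degree less than $M/2$. Let $\Pi f(x)=\ave_y\Pi(x,y)f(y)$ be the orthogonal projection onto this space for $\|\cdot\|_m$.

Run \eqref{fsgd} with $\gamma_t=n^{-1/2}$, put $\widehat\varepsilon_t=Y_t-Z_t^\top\widehat\beta_{t-1}(X_t)$, and define
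\begin{gather*}
\widehat\Sigma=\frac1n\sum_{t=1}^n\psi'(\widehat\varepsilon_t)Z_tZ_t^\top,\qquad
\widehat\Omega=\frac1n\sum_{t=1}^n\psi(\widehat\varepsilon_t)^2Z_tZ_t^\top,\\
\widetilde\beta(x)=\frac1n\sum_{t=1}^n\Pi(x,X_t)\big\{\widehat\beta_{t-1}(X_t)+\widehat\Sigma^{-1}\psi(\widehat\varepsilon_t)Z_t\big\}.
\end{gather*}
A generalized inverse is used if $\widehat\Sigma$ is singular. This adds $O(M)$ running sums to FSGD and requires no buffering or shuffling. With $z_{1-\alpha/2}$ the standard normal quantile, let
\[
CI_i(x)=\widetilde\beta_i(x)\pm z_{1-\alpha/2}\big\{\Pi(x,x)(\widehat\Sigma^{-1}\widehat\Omega\widehat\Sigma^{-1})_{ii}/n\big\}^{1/2},\qquad i=0,\dots,p.
\]

\begin{theorem}[Estimation and inference in every order]\label{T5}
Under Assumption \ref{Aexp} or \ref{Aper}, the following statements hold as $n\to\infty$, uniformly over $\|\beta^*\|\le1$ and over balanced designs with $D\ge1$ and $m\ge M$.
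\begin{enumerate}
\item[(1)] \textbf{Estimation.} $\|\widetilde\beta-\beta^*\|_m^2=O_P(M^{-\nu}+M/n)$. For $M\asymp n^{1/(\nu+1)}$ this is $O_P(n^{-\nu/(\nu+1)})$.
\item[(2)] \textbf{Inference.} If $M/n^{1/(\nu+1)}\to\infty$ and $M/n\to0$, then the intervals have length $O_P(\sqrt{M/n})$, and
\[
\ave_x\big|\PP\{\beta_i^*(x)\in CI_i(x)\}-(1-\alpha)\big|\to0 .
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec4}

When the index is the time of day, the accuracy of averaged FSGD is limited by the number of days as well as by the number of observations. Theorems \ref{T1} and \ref{T2} locate the transition between the two regimes. Theorem \ref{T5} shows that the loss comes from reporting an average of the iterates, since the same recursion carries enough information after a single day.

Several questions remain. First, Theorem \ref{T2}(1) is restricted to unimodal schedules, and we do not know whether oscillating schedules can do better for general $\nu$. Data-driven step-sizes and bandwidths that shrink with $n$ are also outside our lower bounds. Second, when $\nu>2$ and $\tau\ne1/2$, the term $(\delta/n)^{2/3}$ can dominate our upper bound. It reflects the step-size bias of a non-quadratic loss (Dieuleveut et al., 2020), and we have not shown it to be necessary. Third, we have no upper bound matching Theorem \ref{T3}. Finally, we have assumed that the law of $(Z,\varepsilon)$ does not change over the day and that these pairs are serially independent.

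\appendix
\section{Proofs}

Let $\FF_t$ be the $\sigma$-field generated by the stream up to time $t$, and let $\|\cdot\|_{L^q}$ denote moment norms.

Let $\HH_m$ be the span of $K(x,\cdot)$, $x\in\mathcal{X}_m$. Projection onto $\HH_m$ preserves grid values and does not increase the norm. In the upper bounds we may therefore assume $\beta^*\in\HH_m^{p+1}$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of the matrix $\{K(x,y)/m\}_{x,y\in\mathcal{X}_m}$, orthonormal for $\|\cdot\|_m$, and put $f[j]=\ave_xf(x)\overline{\phi_j(x)}$. For $f\in\HH_m^{p+1}$ and $X_t\in\mathcal{X}_m$,
\begin{equation}\label{spec}
\|f\|^2=\sum_j|f[j]|^2/\lambda_j,\qquad K_t[j]=\lambda_j\overline{\phi_j(X_t)}.
\end{equation}

Under Assumption \ref{Aexp}, a function that vanishes at every $\lceil m/j\rceil$-th grid point satisfies $\|f\|_m\le C\|f\|/j$. These are at most $j$ constraints, so the min--max principle gives $\lambda_j\le Cj^{-2}$ for the decreasingly ordered eigenvalues.

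Under Assumption \ref{Aper}, we index by $j\in\mathbb{Z}/m\mathbb{Z}$ and write $|j|$ for the distance to $m\mathbb{Z}$. Then $\phi_j(x)=e^{2\pi\mathrm{i}jx}$, $\lambda_j=\sum_{l\equiv j}\mu_l\asymp(1+|j|)^{-\nu}$, and $\sum_j\lambda_j=\kappa^2$.

\subsection{Two coupled runs}

Let $f\in\HH$ with $\|f\|\le1$, and identify it with $(f,0,\dots,0)^\top$. Run \eqref{fsgd} with $\beta^*=f$ and with $\beta^*=0$, using the same $(X_t,Z_t,\varepsilon_t)$ and the same stable schedule. Let $\Delta_t$ be the first iterate minus the second, and put $u_t=f-\Delta_t$. The two residuals at time $t$ differ by $Z_t^\top u_{t-1}(X_t)$. Hence, for an $\FF_t$-measurable slope $\eta_t\in[2\underline\tau,2]$,
\[
u_t=P_tu_{t-1},\qquad P_tg=g-\gamma_t\eta_tZ_tZ_t^\top g(X_t)K_t .
\]
Stability gives the usual least-mean-squares inequality $\|P_tg\|^2\le\|g\|^2-\gamma_t\eta_t\{Z_t^\top g(X_t)\}^2$ (cf.\ Cesa-Bianchi et al., 1996). Since $Z_t$ is independent of $u_{t-1}(X_t)$, it follows that
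\begin{equation}\label{energy}
\|u_t\|\le1,\qquad\sum_{t=1}^n\gamma_t\E|u_{t-1}(X_t)|^2\le C.
\end{equation}
Put $\overline\Delta=\sum_tw_t\Delta_{t-1}$ and $\overline u=f-\overline\Delta$. Then $\overline u$ is the difference of the two estimation errors, so
\begin{equation}\label{twopoint}
\E\|\overline u\|_m\le2\RR(\gamma,w)^{1/2}.
\end{equation}

\subsection{Proofs of Theorem \ref{T4} and Theorem \ref{T1}(1)}

\begin{lemma}\label{Lbudget}
Under Assumption \ref{Aexp}, suppose that the design is deterministic and consists of $D$ nondecreasing runs. Then $\E\|\Delta_t\|\le CD\|f\|_\infty$ for every stable schedule and every $t$.
\end{lemma}

\begin{proof}
Cut each run, up to time $t$, into at most $J$ blocks, each contained in an interval of length $1/J$. The constant $J$ is chosen below. Let $T_1,\dots,T_b$, with $b\le JD$, be the products of the $P_s$ over successive blocks. These operators are contractions, and
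\[
\Delta_t=(I-T_b\cdots T_1)f=\sum_{i=1}^bT_b\cdots T_{i+1}(I-T_i)f.
\]
It therefore suffices to prove $\E\|(I-T_i)f\|\le C\|f\|_\infty$.

Relabel the times in one block as $1,\dots,L$. Write
\[
g_t=f-P_t\cdots P_1f=\sum_{s\le t}c_sK_s,\qquad c_t=\gamma_t\eta_tZ_tZ_t^\top\{f(X_t)-g_{t-1}(X_t)\}.
\]
Put $S_t=\sum_{s\le t}c_s$, $\sigma=\max_t\|S_t\|_{L^2}<\infty$ and $\kappa_t^2=K(X_t,X_t)$. Since $1\in\HH$, we have $\kappa_t\ge c$. Summation by parts gives
\[
g_{t-1}(X_t)=\kappa_t^2S_{t-1}+\sum_{s<t}S_s\{K(X_s,X_t)-K(X_{s+1},X_t)\}.
\]
The design is monotone within the block and $K$ is Lipschitz, so the absolute values of the differences in braces sum to at most $C/J$. Thus
\[
S_t=S_{t-1}+\gamma_t\eta_t\kappa_t^2Z_tZ_t^\top(y_t-S_{t-1}),
\]
where $y_t$ is $\FF_{t-1}$-measurable and $\|y_t\|_{L^2}\le C(\|f\|_\infty+\sigma/J)$.

Expanding the square and using $\gamma_t\eta_t\kappa_t^2|Z_t|^2\le1$, we obtain
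\[
|S_t|^2\le|S_{t-1}|^2+\gamma_t\eta_t\kappa_t^2\{(Z_t^\top y_t)^2-(Z_t^\top S_{t-1})^2\}.
\]
With $a_t=2\underline\tau c_Z\gamma_t\kappa_t^2\in[0,1]$, this yields
\[
\E|S_t|^2\le(1-a_t)\E|S_{t-1}|^2+Ca_t\E|y_t|^2 .
\]
By induction, $\sigma\le C_1(\|f\|_\infty+\sigma/J)$, where $C_1$ does not depend on $J$. Taking $J=\lceil2C_1\rceil$ gives $\sigma\le C\|f\|_\infty$.

For any $g\in\HH^{p+1}$, a second summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\langle g_L,g\rangle&=S_L^\top g(X_L)-\sum_{s<L}S_s^\top\int_{X_s}^{X_{s+1}}g'(x)\,dx\\
&\le C\|g\|\Big[|S_L|+\Big\{\sum_{s<L}|S_s|^2(X_{s+1}-X_s)\Big\}^{1/2}\Big].
\end{align*}
Hence $\E\|g_L\|\le C\sigma$, as required.
\end{proof}

We prove both statements of Theorem \ref{T4} together, reading $\ave_x$ as $\int_0^1dx$ for the second. Let $a\in(0,1/2)$ be a small constant, and take $h\in[a^2/(2D),a^2/D]$. In the grid case, choose $h$ so that $mh$ is an integer no smaller than $1/a$. This is possible when $m\ge2D/a^3$.

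Let $f(x)=A\cos(\pi x/h)$ with $A=c_0h$. The constant $c_0$, which does not depend on $h$, is chosen so that $\|f\|\le1$. Since $f(x+h)=-f(x)$, for $x\le1-h$ we have
\[
2|f(x)|\le|\overline u_0(x)|+|\overline u_0(x+h)|+V(x),\qquad V(x)=\int_x^{x+h}|\overline\Delta_0'(y)|\,dy,
\]
where the subscript denotes the intercept coordinate. Set $V(x)=0$ for $x>1-h$. By Lemma \ref{Lbudget},
\[
\ave_x\E V(x)\le Ch\,\E\|\overline\Delta\|\le Ca^2A,
\qquad\text{so}\qquad\ave_x\PP\{V(x)\ge aA\}\le Ca .
\]
The points with $x>1-h$ or $|f(x)|<aA$ form a fraction at most $Ca$ of the domain.

Outside these exceptions, $|\overline u_0(x)|+|\overline u_0(x+h)|>aA$. One of the two runs then has error larger than $aA/4$ at $x$ or at $x+h$. Let $q_f$ and $q_0$ be the values of $\ave_x\PP\{|\overline\beta_{w,0}(x)-\beta_0^*(x)|>aA/4\}$ in the two runs. The union bound gives $2(q_f+q_0)\ge1-Ca$. For small $a$, one of $q_f,q_0$ is at least $1/5$. As $aA/4\ge c/D$, this proves Theorem \ref{T4}. Theorem \ref{T1}(1) follows by Markov's inequality. \qed

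\subsection{An identity linking predictions and Fourier coefficients}

Suppose that Assumption \ref{Aper} holds. For the sweep, set $X_t=t/m$ modulo one for all $t\in\mathbb{Z}$, and put $\chi_l=e^{2\pi\mathrm{i}l/m}$. For $l\ne0$ let
\[
\theta_l=\frac{\chi_l}{1-\chi_l}=-\frac12+\frac{\mathrm{i}}2\cot\frac{\pi l}m,\qquad\text{so that}\quad|\theta_l|\le\frac m{4|l|}.
\]
For the random walk, $\theta_l$ is as in Theorem \ref{T3}.

Let $g_t=g_{t-1}+c_tK_t$, $1\le t\le n$, be any sequence in $\HH_m^{p+1}$ with $c_t\in\mathbb{R}^{p+1}$. Extend it to $t\in\mathbb{Z}$ by setting the other $c_t$ to zero. For a finitely supported real sequence $w$, put $\nabla w_t=w_{t+1}-w_t$ and define
\begin{align*}
A_j(w)&=\sum_tw_tg_{t-1}[j],&
N_j(w)&=\sum_tw_tg_{t-1}(X_t)\overline{\phi_j(X_t)},\\
B_j^{(q)}&=\sum_{l\ne j}\lambda_l\theta_{l-j}^q,&
U_j^{(q)}(w)&=\sum_tw_t\sum_{l\ne j}\theta_{l-j}^q\,g_{t-1}[l]\,\phi_{l-j}(X_t).
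\end{align*}
The next lemma is an explicit instance of the Poisson equation method of stochastic approximation (Benveniste et al., 1990). Its useful feature is that the correction terms telescope, whatever the $c_t$ are. This is why it applies to a nonlinear score.

\begin{lemma}\label{Lid}
For the sweep and every $Q\ge1$,
\begin{equation}\label{identity}
N_j(w)=A_j(w)-\sum_{q=1}^Q\frac{B_j^{(q)}}{\lambda_j}A_j(\nabla^qw)+U_j^{(Q)}(\nabla^Qw).
\end{equation}
For the random walk, \eqref{identity} holds in expectation when $Q=1$, $w$ is supported in $[1,n]$, and $g_t$ is bounded and adapted.
\end{lemma}

\begin{proof}
Expanding $g_{t-1}(X_t)$ gives $N_j(w)=A_j(w)+U_j^{(0)}(w)$. For the sweep and $i\ne0$, we have $\phi_i(X_t)=\theta_i\{\phi_i(X_{t-1})-\phi_i(X_t)\}$. For the walk, the two sides have the same conditional expectation given $\FF_{t-1}$. With $i=l-j$, summation by parts gives
\[
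\sum_tw_tg_{t-1}[l]\phi_i(X_t)=\theta_i\sum_t\big\{\nabla w_t\,g_{t-1}[l]+w_{t+1}(g_t-g_{t-1})[l]\big\}\phi_i(X_t).
\]
By \eqref{spec},
\[
(g_t-g_{t-1})[l]\,\phi_i(X_t)=\lambda_lc_t\overline{\phi_j(X_t)}=(\lambda_l/\lambda_j)(g_t-g_{t-1})[j].
\]
Also $\sum_tw_{t+1}(g_t-g_{t-1})[j]=-A_j(\nabla w)$. Multiplying by $\theta_i^q$ and summing over $l\ne j$ yields
\[
U_j^{(q)}(w)=U_j^{(q+1)}(\nabla w)-\lambda_j^{-1}B_j^{(q+1)}A_j(\nabla w).
\]
Applying this $Q$ times proves \eqref{identity}.
\end{proof}

\begin{lemma}\label{LB}
For the sweep, $\sum_{l\ne j}\lambda_l|\theta_{l-j}|\le Cm/(1+|j|)$ for all $j$. Moreover, $|B_j^{(1)}|\ge cm/j$ for $C\le j\le m/8$.
\end{lemma}

\begin{proof}
If $0<|l-j|<|j|/2$, then $\lambda_l\le C\lambda_j$, so these terms sum to at most $Cm\lambda_j\log(2+|j|)$. For all other $l\ne j$ we have $|\theta_{l-j}|\le Cm/(1+|j|)$. As $\nu>1$, the first claim follows.

For the second, write $-2\operatorname{Im}B_j^{(1)}=\sum_{l\ne j}\lambda_l\cot\{\pi(j-l)/m\}$. The terms with $|l|\le j/2$ are positive, and the term $l=0$ is at least $cm/j$. By the same split as above, the terms with $|l|>j/2$ have absolute sum at most $Cmj^{-\nu}\log(2+j)$. This is smaller than half of the term $l=0$ when $j\ge C$.
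\end{proof}

\subsection{Proofs of Theorem \ref{T2}(1) and Theorem \ref{T3}}

Fix $0<j<m/2$ with $B=|B_j^{(1)}|>0$, and put $\Lambda=n\lambda_j/B$. We first show that $\RR(\gamma,w)\ge c\lambda_j$ if
\begin{equation}\label{cond}
\max_{l\ne0}|\theta_l|\le n,\qquad\sum_{l\ne j}\lambda_l|\theta_{l-j}|\le CB,
\end{equation}
and $\Lambda$ is below a sufficiently small constant.

Couple the two runs using $f=(\lambda_j/2)^{1/2}(\phi_j+\phi_{-j})$, regarded as an element of $\HH_m$. It has norm one. By unimodality, $\{t:\gamma_t\ge1/B\}$ is an interval $[t_1,t_2]$, possibly empty.

\emph{Small steps.} Each update satisfies $|(\Delta_t-\Delta_{t-1})[j]|\le C\lambda_j\gamma_t|u_{t-1}(X_t)|$. By \eqref{energy} and the Cauchy--Schwarz inequality, the expectations of these bounds for $t\notin[t_1,t_2]$ sum to at most
\[
C\lambda_j(n/B)^{1/2}=C(\lambda_j\Lambda)^{1/2}.
\]
Any single update is at most $C\lambda_j$. This is also at most $C(\lambda_j\Lambda)^{1/2}$, because $B\le\kappa^2n$.

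\emph{Large steps.} For $t\in[t_1,t_2]$, apply Lemma \ref{Lid} to $g=u$ with $Q=1$ and the indicator $w'$ of $[t_1+1,t]$. Then $A_j(\nabla w')=(\Delta_{t-1}-\Delta_{t_1-1})[j]$. From \eqref{spec}, \eqref{energy} and \eqref{cond},
\begin{gather*}
\E|N_j(w')|\le C(nB)^{1/2},\qquad|A_j(w')|\le n\lambda_j^{1/2},\\
|U_j^{(1)}(\nabla w')|\le2\Big(\sum_{l\ne j}\lambda_l|\theta_{l-j}|^2\Big)^{1/2}\le C(nB)^{1/2}.
\end{gather*}
It follows that $|\E(\Delta_{t-1}-\Delta_{t_1-1})[j]|\le\lambda_j^{1/2}(C\Lambda^{1/2}+\Lambda)$.

Combining the two cases, $|\E\Delta_t[j]|\le C(\lambda_j\Lambda)^{1/2}$ for all $t$ when $\Lambda\le1$. Since $f[j]=(\lambda_j/2)^{1/2}$, we obtain $|\E\overline u[j]|\ge\lambda_j^{1/2}/2$ for small $\Lambda$. By \eqref{twopoint}, $\RR(\gamma,w)\ge\lambda_j/16$.

For the sweep, Lemma \ref{LB} gives \eqref{cond} and $\Lambda\le CDj^{1-\nu}$ whenever $C\le j\le m/8$. Taking $j=\lceil C_1D^{1/(\nu-1)}\rceil$ with a large constant $C_1$ proves Theorem \ref{T2}(1).

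For the walk, all $\theta_l$ are nonnegative and $\theta_{-l}=\theta_l$. Hence \eqref{cond} holds and $B\ge\lambda_0\theta_j$, which proves Theorem \ref{T3}. \qed

\subsection{Constant step-size in an arbitrary order}

In this subsection the design is balanced, and Assumption \ref{Aexp} or \ref{Aper} holds. The step-size is a constant $\gamma\in[1/n,\gamma_0]$, where $\gamma_0$ is a sufficiently small constant. Put
\begin{gather*}
\zeta_t=\widehat\beta_t-\beta^*,\qquad r_t=\zeta_{t-1}(X_t),\qquad\Sigma=\E\{\psi'(\varepsilon)ZZ^\top\}\succeq cI,\\
k=(n\gamma)^{1/\nu},\qquad\EE=\frac1{n\gamma}+\frac kn+\delta^2\gamma^2,\qquad\LL=\{j:n\gamma\lambda_j\ge1\}.
\end{gather*}
The eigenvalue bounds give $|\LL|\le\sum_j\min\{1,n\gamma\lambda_j\}\le Ck$. We shall use the elementary inequality
\begin{equation}\label{kink}
|\psi(\varepsilon-y)-\psi(\varepsilon)+\psi'(\varepsilon)y|\le2\delta|y|\,\mathbb{I}(|\varepsilon|\le|y|).
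\end{equation}
From now on $A_j$, $N_j$ and $U_j^{(q)}$ refer to the sequence $g_t=\zeta_t$, with $\zeta_t-\zeta_{t-1}=c_tK_t$. The definitions of $A_j$ and $N_j$ make sense for both classes of kernels.

\begin{lemma}\label{Lany}
Uniformly over $\|\beta^*\|\le1$:
\begin{enumerate}
\item[(1)] $\max_t\E\|\zeta_t\|^2\le Cn\gamma\EE$ and $n^{-1}\sum_t\E|r_t|^2\le C(\gamma+\EE)$.
\item[(2)] If a real sequence $w$ is supported in $[1,n]$ and $\sum_{t\in\mathbb{Z}}|\nabla w_t|\le A/n$, then $\sum_{j\in\LL}\E|N_j(w)|^2\le CA^2\EE$.
\end{enumerate}
\end{lemma}

\begin{proof}
We split $\zeta_t=v_t+b_t$, where $v_0=0$ and
\[
v_t=v_{t-1}+\gamma\{\psi(\varepsilon_t)-\psi'(\varepsilon_t)Z_t^\top r_t^v\}Z_tK_t,\qquad r_t^v=v_{t-1}(X_t),\quad r_t^b=b_{t-1}(X_t).
\]

\emph{Step 1: the linear part.} We have $v_t=\overline P_tv_{t-1}+\gamma\omega_tK_t$. Here $\overline P_tg=g-\gamma\Sigma g(X_t)K_t$ is deterministic and self-adjoint, and
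\[
\omega_t=\psi(\varepsilon_t)Z_t-\{\psi'(\varepsilon_t)Z_tZ_t^\top-\Sigma\}r_t^v
\]
is a martingale difference. Fix $t$ and $g\in\HH^{p+1}$. Put $g_t=g$ and $g_{s-1}=\overline P_sg_s$ for $s\le t$, and let $y_s=g_s(X_s)$. Then $\langle v_t,g\rangle=\gamma\sum_{s\le t}\omega_s^\top y_s$. Expanding squares and using $\gamma\kappa^2\Sigma\preceq I$ gives
\begin{align*}
\|g_{s-1}\|^2&\le\|g_s\|^2-\gamma y_s^\top\Sigma y_s,\\
\|g-g_{s-1}\|^2&\le\|g-g_s\|^2+2\gamma y_s^\top\Sigma g(X_s)-\gamma y_s^\top\Sigma y_s .
\end{align*}
Sum each inequality over $s$, and apply the Cauchy--Schwarz inequality to the second sum. The result is $\gamma\sum_s|y_s|^2\le C\min\{\|g\|^2,n\gamma\|g\|_m^2\}$. The inequalities of Burkholder and Minkowski now give
\[
\|\langle v_t,g\rangle\|_{L^4}^2\le C\gamma\Big(1+\max_{s\le t}\|r_s^v\|_{L^4}^2\Big)\min\{\|g\|^2,n\gamma\|g\|_m^2\}.
\]
Take $g$ equal to $K_{t+1}$ times each coordinate vector. For small $\gamma_0$, induction gives $\|r_t^v\|_{L^4}^2\le C\gamma$ for all $t$. Next, sum the display over a real orthonormal eigenbasis of $\HH_m^{p+1}$, whose elements satisfy $\|g\|_m^2=\lambda_j$. This gives $\E\|v_t\|^2\le C\gamma k$.

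\emph{Step 2: the remainder.} We have $b_0=-\beta^*$ and
\[
b_t=b_{t-1}+\gamma(\rho_t-\eta_tZ_t^\top r_t^b)Z_tK_t .
\]
Here $\eta_t\in[2\underline\tau,2]$, and $\rho_t$ is the expression inside the absolute value on the left of \eqref{kink}, with $\varepsilon=\varepsilon_t$ and $y=Z_t^\top r_t^v$. Thus $|\rho_t|\le C\delta|r_t^v|$. By the bounded density, $\E(|\rho_t|\mid\FF_{t-1})\le C\delta|r_t^v|^2$. Consequently,
\[
\E(\|b_t\|^2\mid\FF_{t-1})\le\|b_{t-1}\|^2-c\gamma|r_t^b|^2+C\gamma\delta|r_t^v|^2|r_t^b|+C\gamma^2(|r_t^b|^2+\delta^2|r_t^v|^2).
\]
For small $\gamma_0$, Young's inequality and Step 1 give
\[
\E\|b_t\|^2\le\E\|b_{t-1}\|^2-c\gamma\E|r_t^b|^2+C\delta^2\gamma^3 .
\]
Hence $\E\|b_t\|^2\le Cn\gamma\EE$ and $n^{-1}\sum_t\E|r_t^b|^2\le C\EE$. Together with Step 1, this proves part (1).

\emph{Step 3: weighted prediction errors.} Adding the two recursions gives
\[
\Sigma r_t=\omega_t'+R_t-c_t/\gamma,
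\]
where
\[
\omega_t'=\omega_t+\rho_tZ_t-\E(\rho_tZ_t\mid\FF_{t-1}),\qquad
R_t=\E(\rho_tZ_t\mid\FF_{t-1})+(\Sigma-\eta_tZ_tZ_t^\top)r_t^b .
\]
We bound the contribution of each of the three terms to $\sum_{j\in\LL}\E|N_j(w)|^2$. Note that $|w_t|\le A/n$, and that the sequences $\{\phi_j(X_t)\}_{t\le n}$ are orthonormal for the average over $t$.

The $\omega_t'$ are martingale differences with bounded second moments. They contribute at most $CA^2|\LL|/n\le CA^2\EE$.

By Bessel's inequality, the $R_t$ contribute at most $CA^2n^{-1}\sum_t\E(\delta^2|r_t^v|^4+|r_t^b|^2)\le CA^2\EE$.

Finally, \eqref{spec} gives $\sum_tw_tc_t\overline{\phi_j(X_t)}=-\lambda_j^{-1}G[j]$, where $G=\sum_t\nabla w_t\,\zeta_t$. Since $\lambda_j^{-1}\le n\gamma$ on $\LL$, this term contributes at most $C\gamma^{-2}n\gamma\,\E\|G\|^2$. By part (1), that is at most $CA^2\EE$.
\end{proof}

\subsection{Proofs of Theorem \ref{T1}(2) and Theorem \ref{T2}(2)}

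For $n\ge C$, the stated step-sizes lie in $[1/n,\gamma_0]$ and satisfy $k^{\nu-1}\le D$. They also make $\EE$ at most a constant times the claimed bound. It therefore suffices to prove $\RR(\gamma,w)\le C\EE$.

Let $\overline\zeta=\sum_tw_t\zeta_{t-1}$, so that $\overline\zeta[j]=A_j(w)$. By Lemma \ref{Lany}(1),
\[
\sum_{j\notin\LL}\E|A_j(w)|^2\le(n\gamma)^{-1}\E\|\overline\zeta\|^2\le C\EE,
\qquad\E\|\widehat\beta_n\|^2\le Cn\gamma\EE .
\]
The Polyak--Ruppert average differs by $\widehat\beta_n/n$ from the average with uniform weights $w_1=\dots=w_n=1/n$, so we may use the latter. It remains to bound $\sum_{j\in\LL}\E|A_j(w)|^2$.

\medskip\noindent\emph{Exponential-type kernels.} Let $\overline r(x)=D^{-1}\sum_{t:X_t=x}r_t$. With uniform weights, $\overline r[j]=N_j(w)$. An update made at time $s$ on day $d$ is followed by $D-d+\mathbb{I}(x>X_s)$ visits to $x$, and by $m(D-d+1-X_s)$ steps in all. Hence
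\[
\overline r(x)-\overline\zeta(x)=\frac1D\sum_sc_sK(X_s,x)\{X_s-\mathbb{I}(x\le X_s)\}.
\]
For $\phi:\mathcal{X}_m\to\mathbb{R}^{p+1}$ with $\|\phi\|_m=1$, define $g(y)=\ave_xK(y,x)\{y-\mathbb{I}(x\le y)\}\phi(x)$ on the grid. Then $|g|\le C$ and, since $K$ is Lipschitz,
\[
|g(y)-g(y-1/m)|\le C\{1+|\phi(y)|\}/m .
\]
The piecewise linear interpolant of $g$, taken constant on $[0,1/m]$, therefore has $\|g\|\le C$. Moreover,
\[
\ave_x\{\overline r(x)-\overline\zeta(x)\}^\top\phi(x)=D^{-1}\sum_sc_s^\top g(X_s)=D^{-1}\langle\widehat\beta_n,g\rangle .
\]
Taking the supremum over $\phi$ gives $\E\|\overline r-\overline\zeta\|_m^2\le Cn\gamma\EE/D^2\le C\EE$. Lemma \ref{Lany}(2) completes the proof of Theorem \ref{T1}(2).

\medskip\noindent\emph{Periodic kernels.} Let $Q=\lceil\nu/(2\nu-2)\rceil$ and $w^{(i)}=n^i\nabla^iw$. For the tapered weights and $n\ge C$, we have $\sum_t|w_t^{(i)}|\le C$ for $i\le Q^2$, and $w^{(i)}$ is supported in $[1,n]$ for $i\le Q^2-Q$. If $\nu\ge2$, then $Q=1$, and the uniform weights also have these two properties.

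Put $a_j=\{(1+|j|)/k\}^{\nu-1}$, which is at most $C$ on $\LL$. By Lemma \ref{LB} and $k^{\nu-1}\le D$,
\[
\frac{|B_j^{(q)}|}{n^q\lambda_j}\le CD^{-q}(1+|j|)^{\nu-1}\le Ca_j,\qquad1\le q\le Q.
\]
Applying \eqref{identity} to $w^{(i)}$, for $0\le i\le Q^2-Q$, gives
\begin{equation}\label{recur}
|A_j(w^{(i)})|\le F_{ij}+Ca_j\sum_{q=1}^Q|A_j(w^{(i+q)})|,\qquad
F_{ij}=|N_j(w^{(i)})|+n^{-Q}|U_j^{(Q)}(w^{(i+Q)})| .
\end{equation}
We have $\sum_l|\zeta_t[l]|\le\kappa\|\zeta_t\|$ and $\sum_{l\ne0}|\theta_l|^{2Q}\le Cm^{2Q}$. Young's convolution inequality and Minkowski's inequality therefore give
\[
n^{-2Q}\sum_j\E|U_j^{(Q)}(w^{(i+Q)})|^2\le CD^{-2Q}n\gamma\EE\le C\EE,
\]
because $D^{2Q}\ge k^{2Q(\nu-1)}\ge k^\nu=n\gamma$. With Lemma \ref{Lany}(2), we conclude that $\sum_{j\in\LL}\E F_{ij}^2\le C\EE$.

Apply \eqref{recur} $Q$ times in succession, starting from $i=0$. For $j\in\LL$ this yields
\[
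|A_j(w)|\le C\sum_{i\le Q^2-Q}F_{ij}+Ca_j^Q\sum_{i\le Q^2}|A_j(w^{(i)})| .
\]
Since $2Q(\nu-1)\ge\nu$, we have $a_j^{2Q}\le C/(n\gamma\lambda_j)$ on $\LL$. By \eqref{spec} and Lemma \ref{Lany}(1),
\[
\sum_{j\in\LL}a_j^{2Q}\E|A_j(w^{(i)})|^2\le\frac C{n\gamma}\E\Big\|\sum_tw_t^{(i)}\zeta_{t-1}\Big\|^2\le C\EE .
\]
This proves Theorem \ref{T2}(2). \qed

\subsection{Proofs of Theorem \ref{T1}(3) and Theorem \ref{T2}(3)}

In each of the stated cases, $(\delta/n)^{2/3}$ is dominated by one of the other two terms. The upper bounds therefore follow from parts (2).

For the lower bounds, let $\beta^*$ have only an intercept, and let it be a trigonometric polynomial of degree at most $L=\lfloor n^{1/(\nu+1)}/3\rfloor<m/2$. With normal errors, its $2L+1$ real Fourier coefficients form a normal means problem with variance of order $1/n$. Under either kernel assumption, the unit ball contains a cube of such coefficients with side $c(1+L)^{-(\nu+1)/2}\asymp n^{-1/2}$. By Assouad's lemma (Tsybakov, 2009, Chapter 2), every estimator has worst-case risk at least $c(2L+1)/n\ge cn^{-\nu/(\nu+1)}$ on this cube.

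If $m\ge CD^{1/(\nu-1)}$, parts (1) supply the term in $D$. Otherwise $D^{-\nu/(\nu-1)}\le Cm^{-\nu}\le Cn^{-\nu/(\nu+1)}$, and that term is already accounted for. \qed

\subsection{Proof of Theorem \ref{T5}}

Both projections satisfy
\[
\Pi(x,x)\asymp M,\qquad|\Pi(x,y)|\le CM,\qquad\ave_x|\Pi(x,y)|\le C\log(2M),\qquad\|\beta^*-\Pi\beta^*\|_m\le CM^{-\nu/2}.
\]
For bins, the first three properties are immediate and the last is the Poincar\'e inequality. For trigonometric polynomials, they follow from the standard bound on the Dirichlet kernel and from \eqref{spec}. All estimates below are uniform in $\beta^*$ and in the design.

With $\gamma=n^{-1/2}$, Lemma \ref{Lany}(1) gives
\begin{equation}\label{pred}
n^{-1}\sum_t\E|r_t|^2\le Cn^{-1/2}.
\end{equation}
We have $\widehat\varepsilon_t=\varepsilon_t-Z_t^\top r_t$, so $\PP\{\psi'(\widehat\varepsilon_t)\ne\psi'(\varepsilon_t)\mid\FF_{t-1}\}\le C|r_t|$. Hence $\widehat\Sigma-\Sigma=O_P(n^{-1/4})$. Since $\psi$ is Lipschitz, $\widehat\Omega$ converges in probability to $\Omega=\E\{\psi(\varepsilon)^2ZZ^\top\}$. This matrix is positive definite because $\varepsilon\ne0$ almost surely.

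Put $s_t=\psi(\varepsilon_t)Z_t$. By \eqref{kink},
\[
\psi(\widehat\varepsilon_t)Z_t=s_t-\Sigma r_t+d_t+h_t,
\]
where $d_t$ is a martingale difference with $\E|d_t|^2\le C\E|r_t|^2$, and $|h_t|\le C|r_t|^2$. For a sequence $y$, write $\mathcal{S}y(x)=n^{-1}\sum_t\Pi(x,X_t)y_t$. The design is balanced, so
\[
\widetilde\beta-\Pi\beta^*=\widehat\Sigma^{-1}\{\mathcal{S}s+\mathcal{S}d+\mathcal{S}h+(\widehat\Sigma-\Sigma)\mathcal{S}r\}.
\]
Using $\|\Pi(\cdot,y)\|_m^2=\Pi(y,y)$ and \eqref{pred}, we find
\begin{gather*}
\E\|\mathcal{S}s\|_m^2\le CM/n,\qquad\E\|\mathcal{S}d\|_m^2\le CMn^{-3/2},\\
\E\|\mathcal{S}h\|_m\le C(M/n)^{1/2},\qquad\E\ave_x|\mathcal{S}h(x)|\le Cn^{-1/2}\log(2M).
\end{gather*}
Bessel's inequality gives $\|\mathcal{S}r\|_m^2\le n^{-1}\sum_t|r_t|^2$, so $\|(\widehat\Sigma-\Sigma)\mathcal{S}r\|_m=O_P(n^{-1/2})$. These bounds prove part (1).

Under the conditions of part (2), $M^{-\nu/2}=o(\sqrt{M/n})$ and $\log(2M)=o(\sqrt M)$. The same bounds then give
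\[
\ave_x\big|\widetilde\beta(x)-\beta^*(x)-\Sigma^{-1}\mathcal{S}s(x)\big|=o_P\big(\sqrt{M/n}\big).
\]
For each $a>0$, the fraction of grid points at which this remainder exceeds $a\sqrt{M/n}$ therefore tends to zero in probability. Being bounded, it also tends to zero in mean.

The $i$-th coordinate of $\Sigma^{-1}\mathcal{S}s(x)$ is a weighted sum of i.i.d.\ centred variables with finite third moment. Its variance is $\Pi(x,x)(\Sigma^{-1}\Omega\Sigma^{-1})_{ii}/n\asymp M/n$, and its weights are at most $CM/n$ in absolute value. By the Berry--Esseen theorem, its standardized law is within $C\sqrt{M/n}$ of the standard normal law in Kolmogorov distance, uniformly in $x$. Combining this with the consistency of $\widehat\Sigma$ and $\widehat\Omega$, and letting $a\downarrow0$, proves part (2). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

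Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems}, 26.

Bai, J., Christmann, A. and Shi, L. (2025). Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237.

Benveniste, A., M\'etivier, M. and Priouret, P. (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{Journal of the American Statistical Association}, 70, 428--434.

Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P. and Wu, X. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7, 604--619.

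Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Annals of Statistics}, 44, 1363--1399.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48, 1348--1382.

Dong, H., Song, X. and Wang, X. (2026). Scalable estimation and inference for varying coefficient expectile regression with streaming data. arXiv:2611.09484.

Eichner, H., Koren, T., McMahan, H. B., Srebro, N. and Talwar, K. (2019). Semi-cyclic stochastic gradient descent. \emph{International Conference on Machine Learning}. arXiv:1904.10120.

Evron, I., Moroshko, E., Ward, R., Srebro, N. and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? \emph{Conference on Learning Theory}.

Hamaker, C. and Solmon, D. C. (1978). The angles between the null spaces of X rays. \emph{Journal of Mathematical Analysis and Applications}, 62, 1--23.

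Kim, Y., Cha, J. and Yun, C. (2025). Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126.

Liu, M., Shang, Z. and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. arXiv:2310.00881.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55, 819--847.

Safran, I. and Shamir, O. (2020). How good is SGD with random shuffling? \emph{Conference on Learning Theory}. arXiv:1908.00045.

Smale, S. and Zhou, D.-X. (2009). Online learning with Markov sampling. \emph{Analysis and Applications}, 7, 87--113.

Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185, 487--520.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

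\endgroup
\end{document}
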